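# How Many Discoveries Are Needed to Learn the Oracle Signal Classification Rule?

Claude

*Autonomous unpublished manuscript*

**Summary.** Data-driven procedures for classifying signals across multiple sequences of multiple tests are known to match their oracles when the model is fixed and the number $m$ of features grows. The number of discoveries is then proportional to $m$, whereas applications often yield only a few dozen. This paper asks how many true discoveries the oracle must make before it can be matched. For one sequence, any diverging number suffices. For two or more sequences there is a threshold. Its order is $\log\log m$ for normal shift alternatives, $\sqrt{\log m}$ for normal mixtures, and $\log m$ for monotone $p$-value densities. Above the threshold, and under an identifiability condition, one procedure asymptotically controls the total or set-specific error and attains the oracle power, uniformly over all levels of sparsity. Below it, every procedure whose error rate is bounded away from one obtains a vanishing fraction of the oracle power in some model. These orders do not depend on the number $J\ge2$ of sequences. If effect sizes may be dependent across sequences, the threshold for finding non-null features becomes $(\log m)^{J-1}$.

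*Keywords:* Adaptation, Integrative Analysis, Marginal False Discovery Rate, Oracle Procedure, Signal Classification, Sparsity

## 1. Introduction

### 1.1. Overview

When the same $m$ features are tested in $J$ studies, each feature belongs to one of $2^J$ classes, determined by the studies in which it is non-null. Xiang, Zhao and Cai (2019) posed the problem of recovering these classes under a bound on the total or set-specific marginal false discovery rate. For $J=2$ they derived the oracle rules and showed that plug-in versions are asymptotically valid and optimal.

Their asymptotics keep the model fixed, so the oracle discovers a positive fraction of all features. Their psychiatric genetics example is far from this regime: in the preprint version, total error control selects 57 of 439,040 variants. This raises a basic question. How many discoveries must the oracle make before a procedure that does not know the model can do as well?

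With one sequence and a monotone $p$-value density, the optimal region is an interval and only its endpoint is unknown. With two sequences, the shape of the region must also be learned, possibly from the same few signals that are to be discovered. This paper determines the cost of doing so. Table 1 gives the answer.

**Table 1.** Order of the number of true oracle discoveries at which the oracle becomes learnable

| Alternative distributions | Sequences | Threshold |
|---|---|---|
| Monotone density | $J=1$ | $1$ |
| Normal shifts | any $J\ge2$ | $\log\log m$ |
| Normal location mixtures | any $J\ge2$ | $\sqrt{\log m}$ |
| Monotone densities | any $J\ge2$ | $\log m$ |
| Monotone joint densities (null versus non-null) | any $J\ge2$ | $(\log m)^{J-1}$ |

For $J\geq 2$, the best guaranteed fraction of the oracle power tends to one above the threshold and to zero below it.

The orders have a geometric explanation. A rectangle containing about one null feature can be placed in roughly $\log m$ essentially different positions along the hyperbola $u_1u_2=1/m$. On the $z$-scale this curve is close to an arc of radius $\sqrt{2\log m}$, and normal noise blurs it into about $\sqrt{\log m}$ positions. A mixture can occupy any subset of these positions. A single shift occupies only one, and naming it takes about $\log\log m$ bits.

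### 1.2. Related work

The comparison of data-driven and oracle false discovery rate procedures follows Sun and Cai (2007). Multivariate rejection regions were studied by Chi (2008), Du and Zhang (2014) and Heller and Yekutieli (2014). For two studies with monotone alternatives, Lei et al. (2026) prove an $m^{-1/3}$ Hellinger rate for the joint density and asymptotic error control. Zhao and Nguyen (2020) and Liu and Lin (2026) calibrate rectangular regions. These results do not compare power with the unrestricted oracle when discoveries are very few.

For one sparse sequence, adaptation to the optimal cutoff is well understood (Bogdan et al., 2011; Neuvial and Roquain, 2012; Abraham et al., 2024). The closest work in spirit is that of Roquain and Verzelen (2022), who determine when the oracle can be matched if the null distribution is unknown. Their obstacle is having too many signals. Here the null is known and the obstacle is having too few.

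Several tools are borrowed. Choosing a rule by constrained empirical optimization is standard in Neyman–Pearson learning (Scott and Nowak, 2005; Marandon et al., 2024). The estimator in Section 3.2 is a tensor product of the estimator of Storey (2002), and Liu and Lin (2026) use a related alternating sum for cubes. The discretization argument compares experiments through convex functions, as in Blackwell (1953). The lower bound adapts information arguments for approximate support recovery (Reeves and Gastpar, 2013). An iterated logarithm as the price of adaptation is familiar from Spokoiny (1996).

### 1.3. Organization of the paper

Section 2 formulates the problem. Section 3 constructs the procedure and gives its finite-sample guarantee. Section 4 states the thresholds, and Section 5 discusses their scope. Proofs are in Section 6 and the Appendix.

## 2. Problem formulation

### 2.1. Definitions

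The number $J$ of sequences is fixed and $m\ge16$. Feature $i$ has a class $\theta_i\subseteq\{1,\dots,J\}$, listing the sequences in which it is non-null, and a vector $P_i\in(0,1)^J$ of $p$-values. The pairs $(\theta_i,P_i)$ are independent and identically distributed, with $\mathbb P(\theta_i=A)=\pi_A$.

Given $\theta_i=A$, the coordinates of $P_i$ are independent. Coordinate $j$ has density $f_j$ if $j\in A$ and is uniform otherwise. Thus $P_i$ has density

$$g=\sum_A g_A,\qquad g_A(u)=\pi_A\prod_{j\in A}f_j(u_j). \tag{1}$$

For $J=2$ this is the four-group model.

The classes are partitioned into sets $\mathcal S_0,\dots,\mathcal S_K$, where $\emptyset\in\mathcal S_0$. The classes outside $\mathcal S_0$ are of interest. A *procedure* assigns labels $\delta_i\in\{0,\dots,K\}$ using all the $p$-values and independent randomization. For $k\ge1$, put

$$C_{kA}=\mathbb E\,\#\{i:\delta_i=k,\ \theta_i=A\},\qquad R_k=\sum_AC_{kA},\qquad T_k=\sum_{A\in\mathcal S_k}C_{kA}.$$

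The expected number of errors with label $k$ is $V_k=R_k-T_k$, and the power is $\mathrm{tETP}=\sum_{k\ge1}T_k$.

The two problems of Xiang et al. (2019) can be treated together by grouping the labels into *blocks*. Total error control has the single block $\{1,\dots,K\}$. Set-specific error control has the $K$ blocks $\{k\}$. A subscript $b$ denotes summation over a block. Given levels $\alpha_b\in(0,1)$, the oracle power is

$$T^\star=\max\{\mathrm{tETP}:\ V_b\le\alpha_bR_b\text{ for all }b\}. \tag{2}$$

A *rule* is a measurable map $d=(d_1,\dots,d_K)$ on $(0,1)^J$ with $d_k\ge0$ and $\sum_kd_k\le1$. It gives feature $i$ label $k$ with probability $d_k(P_i)$, so that $C_{kA}(d)=m\int d_kg_A$. A rule *uses* block $b$ unless $d_k\equiv0$ for all $k\in b$.

In a given model, any procedure has the same matrix $C$ as the rule $d_k(u)=m^{-1}\sum_i\mathbb P(\delta_i=k\mid P_i=u)$. By weak-* compactness, the maximum in (2) is attained by a rule $d^\star$.

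### 2.2. Learning problems

Write $z=\Phi^{-1}(1-u)$. Three nested families of alternatives are considered, each paired with a sequence $\rho_m$.

- **Normal shifts:** $f(u)=\exp(\mu z-\mu^2/2)$ with $\mu\ge0$, and $\rho_m=\log\log m$.
- **Normal mixtures:** arbitrary mixtures of these densities over $\mu\ge0$, and $\rho_m=\sqrt{\log m}$.
- **Monotone densities:** all non-increasing densities, and $\rho_m=\log m$.

Without further conditions, part of the null can be absorbed into the alternative and the classes are not identifiable (Genovese and Wasserman, 2004). Fix $\lambda\in[1/2,1)$ and assume that

$$f_j(u)\,\pi_{A\cup\{j\}}\le\eta\,\pi_A+1/m\qquad\text{for all }u>\lambda,\text{ all }A\text{ and all }j\notin A. \tag{Z}$$

For small $\eta$, this says that $p$-values above $\lambda$ are almost always null.

**Remark 1.** Condition (Z) holds with $\eta=0$ under the usual zero assumption that $f_j$ vanishes above $\lambda$. For normal alternatives with all means at least $\mu_0$ and $\pi_{A\cup\{j\}}\le D\pi_A$, it holds with $\eta=De^{-\mu_0^2/2}$. In a fixed model with all $\pi_A>0$ and $f_j(1-)=0$, it holds for any $\eta>0$ once $\lambda$ is close enough to one.

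Let $\mathcal M_m(\eta,y)$ be the set of models whose alternatives lie in the chosen family, which satisfy (Z), and for which $T^\star\ge y$.

**Definition 1 (Learning threshold).** *A sequence $\rho_m$ is the learning threshold if both statements below hold for every non-negative sequence $\eta_m\to0$.*

*(i) If $y_m/\rho_m\to\infty$, there are procedures that satisfy, uniformly over $\mathcal M_m(\eta_m,y_m)$,*

$$\frac{V_b}{R_b+1}\le\alpha_b+o(1)\ \text{ for all }b,\qquad \frac{\mathrm{tETP}}{T^\star}\ge1-o(1).$$

*(ii) If $1\le y_m=o(\rho_m)$ and $\alpha'<1$, then any procedures satisfying $V_b/(R_b+1)\le\alpha'$ for all $b$ throughout $\mathcal M_m(\eta_m,y_m)$ have*

$$\inf_{\mathcal M_m(\eta_m,y_m)}\mathrm{tETP}/T^\star\to0.$$

The added one in the denominator follows Foster and Stine (2008). It accommodates sets that contain no signals, for which any chance of a discovery would give $V_b/R_b=1$. It makes statement (ii) stronger. It has no effect on (i) when $R_b\to\infty$, which is automatic for total error control.

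## 3. Proposed methods

Fix a tolerance $0<\epsilon\le(1-\max_b\alpha_b)/10$ and put $\gamma=c\epsilon$. Here $c>0$ is a sufficiently small constant depending only on $J$ and the levels. The symbol $\kappa_\lambda$ denotes large constants that may also depend on $\lambda$.

The method builds a finite library of oracle rules for candidate models and then selects one of them using the data.

### 3.1. Oracle procedures

Let $t_n=\lambda e^{-n\gamma(1-\lambda)}$, and let $N$ be the first index with $t_N\le1/m$. Divide each axis into the bins

$$I_0=(\lambda,1),\qquad I_n=(t_n,t_{n-1}]\quad(1\le n\le N),\qquad I_{N+1}=(0,t_N].$$

A rule is *binned* if it is constant on every product of bins.

For a density $f$, let $q_n=\int_{I_n}f$ for $1\le n\le N+1$. Lemma 2 in the Appendix provides a set $\mathcal Q$ of non-negative vectors, with $\log|\mathcal Q|\le\kappa_\lambda\rho_m/\gamma$, such that every $f$ in the family has some $q'\in\mathcal Q$ satisfying

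$$q'_n\le q_n\ \text{ for all }n,\qquad \sum_n(e^{-\gamma}q_n-q'_n)_+\le2/m. \tag{3}$$

Let $\Pi$ consist of zero and the numbers $e^{l\gamma}/m\le1$ for $l=0,1,\dots$. A *candidate* consists of weights $\pi'_A\in\Pi$ and one vector of $\mathcal Q$ for each sequence. The vector for sequence $j$ defines a step function $f'_j$ with those bin masses and with $f_j'=0$ on $I_0$. Candidates need not be normalized. Primes denote quantities computed by substituting a candidate into (1).

Fix a minimum count $r\ge1/\gamma$. For each candidate and each collection $\mathcal B$ of blocks, consider the following linear program over binned rules that use no block outside $\mathcal B$:

$$\text{maximize }\mathrm{tETP}'(d)\quad\text{subject to}\quad R'_b(d)\ge3r,\quad V'_b(d)\le(\alpha_b+\epsilon)R'_b(d)\quad(b\in\mathcal B). \tag{4}$$

The library $\mathcal L$ contains one solution of each feasible program. It includes the zero rule and does not depend on the data.

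Call a rule *good* for a model if $\mathrm{tETP}(d)\ge(1-\epsilon)T^\star$ and every block that it uses satisfies

$$R_b(d)\ge2r,\qquad V_b(d)\le(\alpha_b+2\epsilon)R_b(d).$$

**Proposition 1.** *The library satisfies $\log|\mathcal L|\le\kappa_\lambda\rho_m/\gamma$. It contains a good rule for every model in $\mathcal M_m(\gamma,4Kr/\gamma)$.*

**Remark 2.** The approximation must be accurate relative to $T^\star$, even when the oracle region borders a region containing a power of $m$ features from a class of no interest. Oracle regions also need not be monotone. The proof deals with both difficulties by showing that, up to small boundary corrections, geometric binning can reproduce the entire matrix $C$ multiplied by the single factor $(1-\gamma)^J$.

### 3.2. Data-driven procedures

For a function $\phi$ on $(0,1)^J$, define

$$(U_j\phi)(u)=\frac{I(u_j>\lambda)}{1-\lambda}\int_0^1\phi(u_1,\dots,u_{j-1},v,u_{j+1},\dots,u_J)\,dv.$$

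These operators commute. Write $U_S=\prod_{j\in S}U_j$, and estimate the matrix of a rule by

$$\hat C_{kA}(d)=\sum_{i=1}^m\Big\{\prod_{j\in A}(\mathrm{Id}-U_j)\prod_{j\notin A}U_j\;d_k\Big\}(P_i). \tag{5}$$

Define $\hat R_b$, $\hat T_b$ and $\hat V_b$ from $\hat C$ as in Section 2.1. Table 2 gives the procedure.

**Table 2.** Data-driven algorithm for total or set-specific error control

| Step | Operation |
|---|---|
| 1 | Compute (5) for every $d\in\mathcal L$. |
| 2 | Retain $d$ if every block it uses has $\hat R_b(d)\ge r$ and $\hat V_b(d)\le(\alpha_b+3\epsilon)\hat R_b(d)$. |
| 3 | Among the retained rules, choose $\hat d$ to maximize $\sum_b\hat T_b(d)$. |
| 4 | Classify all $m$ features using $\hat d$. |

The next result applies to any finite library containing the zero rule. Put

$$\Lambda=\Big(\frac2{1-\lambda}\Big)^J,\qquad\sigma=\frac{\gamma^2}{2\Lambda^2},\qquad\Xi=\sum_{d\in\mathcal L}\sum_{k=1}^Ke^{-\sigma R_k(d)/2}\le K|\mathcal L|.$$

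**Proposition 2.** *Suppose that $\sigma r\ge\log\{(1+2^{J+2}\Xi)/\sigma\}$ and that, for all $d\in\mathcal L$ and all $k,A,S$,*

$$|\mathbb E\hat C_{kA}(d)-C_{kA}(d)|\le2^J\{\gamma R_k(d)+J\},\qquad\int(U_Sd_k)\,g\le\int d_k\,g. \tag{6}$$

*Then the procedure in Table 2 has the following properties.*

*(i) For every block, $V_b\le(\alpha_b+4\epsilon)R_b+\epsilon$. With probability at least $1-\epsilon$, the realized false discovery proportion of every block $b$ is at most $\alpha_b+4\epsilon$.*

*(ii) If $\mathcal L$ contains a good rule, then $\mathrm{tETP}\ge(1-2\epsilon)T^\star$.*

Together, the propositions give a finite-sample guarantee.

**Theorem 1.** *Use the library of Section 3.1 with $r=\kappa_\lambda\epsilon^{-3}\rho_m$. Suppose that the $f_j$ are non-increasing and (Z) holds with $\eta\le c\epsilon$.*

*(i) The error bounds in Proposition 2(i) hold.*

*(ii) There is a constant $\kappa'_\lambda$ such that, if the $f_j$ belong to the chosen family and $T^\star\ge\kappa'_\lambda\epsilon^{-4}\rho_m$, then*

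$$\mathrm{tETP}\ge(1-2\epsilon)T^\star.$$

Error control therefore requires neither a minimum number of signals nor a correct choice among the three families.

**Remark 3.** Theorem 1 covers models in which nothing can be learned from either sequence alone. Let $J=2$, $\pi_{\{1,2\}}=y/m$ and $\pi_\emptyset=1-y/m$. Let both alternatives be uniform on $(0,t]$, where $t^2=\alpha y/m$. At level $\alpha$ the oracle finds every shared signal, so Theorem 1 applies once $y/\log m\to\infty$.

However, $m$ times the chi-square divergence of either marginal from uniformity is at most $y^{3/2}/\sqrt{\alpha m}$. For $y=o(m^{1/3})$, each sequence is asymptotically indistinguishable from pure noise. Marginal density estimates, from which the plug-in rule of Xiang et al. (2019) is built, then carry asymptotically no information about the alternatives.

## 4. Learning thresholds

The dependence on $m$ in Theorem 1 cannot be improved for any of the three families.

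**Theorem 2.** *Let $J\ge2$, and suppose that some class of interest is non-null in at least two sequences. For both total and set-specific error control, the learning threshold is*

*(i) $\log\log m$ for normal shifts;*

*(ii) $\sqrt{\log m}$ for normal mixtures;*

*(iii) $\log m$ for monotone densities.*

**Remark 4.** The lower bounds use only two classes and hold with $\eta=0$. They apply to all procedures, including randomized ones, and persist when the procedure is allowed an error rate of $0.99$ while the oracle is held to $0.01$.

That these orders do not grow with $J$ is a consequence of the product form in (1). Consider instead the *dependent effects model*

$$g_A(u)=\pi_Af_A(u_A), \tag{7}$$

where $f_\emptyset=1$ and every other $f_A$ is an arbitrary density that is non-increasing in each coordinate and vanishes outside $(0,\lambda]^A$. Definition 1 applies with $\mathcal M_m$ replaced by the models (7) that have $T^\star\ge y_m$.

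**Theorem 3.** *In the dependent effects model, let $K=1$ and $\mathcal S_0=\{\emptyset\}$. For every $J\ge1$, the learning threshold is $(\log m)^{J-1}$.*

For $J=1$, statement (ii) of Definition 1 is empty, and the theorem says that $T^\star\to\infty$ suffices.

## 5. Discussion

A second sequence creates a cost of adaptation that is absent for a single sequence, even when each alternative has only one unknown parameter. The cost is small, since at most logarithmically many discoveries pay for it in model (1). Further sequences do not increase its order, provided that the statistics are independent given the class.

The results concern orders of growth. The constants and the power of $\epsilon$ in Theorem 1 have not been optimized, so no conclusion is drawn about any particular dataset. For fixed $\epsilon$ the library has size polynomial in $m$, but it is too large for routine use. It would be useful to know whether a likelihood method reaches the same thresholds.

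Two cases remain open. The attainable fraction of oracle power is not determined when $T^\star$ is a constant multiple of $\rho_m$. Also, when every class of interest is non-null in only one sequence, Theorem 1 applies but the lower bounds do not.

## 6. Proofs of theoretical results

In Sections 6.1–6.3, the constants in $O(\cdot)$ depend only on $J$ and the levels. The constant $c$ is chosen so that each of the finitely many $O(\gamma)$ factors below is at most $\epsilon$.

### 6.1. Proof of Proposition 1

The size bound follows from Lemma 2 and

$$|\mathcal L|\le2^K|\mathcal Q|^J|\Pi|^{2^J},\qquad|\Pi|\le2+\gamma^{-1}\log m.$$

For non-negative matrices, write $C\approx C'$ if $|C_{kA}-C'_{kA}|=O(\gamma R_k+1)$ for all $k,A$, where $R_k$ is the $k$th row sum of $C$. For small $\gamma$, this relation can be reversed and composed a bounded number of times. If $R_b\ge1/\gamma$, it implies that $R_b$, $T_b$ and $V_b$ change by $O(\gamma R_b)$.

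*Step 1: truncation.* Let $f_j^0=f_jI_{(0,\lambda]}$, and define $g_A^0$ and $C^0$ accordingly. By (Z),

$$0\le g_A-g_A^0\le\sum_{j\in A}\Big\{\gamma g_{A\setminus\{j\}}+m^{-1}\prod_{l\in A\setminus\{j\}}f_l\Big\}.$$

Hence $C(d)\approx C^0(d)$ for every rule $d$.

*Step 2: geometric binning.* Temporarily use the infinite partition formed by $I_0$ and all intervals $(t_n,t_{n-1}]$, $n\ge1$. Let $\bar f_j$ be the binwise average of $f_j^0$, and let $\bar g_A=\pi_A\prod_{j\in A}\bar f_j$.

Let $\mathcal C$ be the set of matrices $C^0(d)$ of rules that are constant on products of these bins. It is convex. It is also compact, being a continuous image of a countable product of simplices. Its support function at a real matrix $w$ is

$$m\int\max\Big\{0,\ \max_k\sum_Aw_{kA}\bar g_A\Big\}.$$

With the other coordinates fixed, the integrand is a non-negative, convex, piecewise linear function of $\bar f_j(u_j)$. Applying Lemma 1 to each coordinate in turn shows that the support function is at least

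$$(1-\gamma)^Jm\int\max\Big\{0,\ \max_k\sum_Aw_{kA}g^0_A\Big\}\ \ge\ (1-\gamma)^J\sum_{k,A}w_{kA}C^0_{kA}(d^\star).$$

Since $w$ is arbitrary, $(1-\gamma)^JC^0(d^\star)\in\mathcal C$. Let $\tilde d$ be a rule with this matrix that is constant on products of the bins.

*Step 3: merging the smallest bins.* Given $u$, replace each coordinate $u_j\le t_N$ by an independent draw from $f_j$ conditioned on $(0,t_N]$. Call the result $u'$, and put $\check d(u)=\mathbb E\tilde d(u')$. This is a binned rule.

The replacement preserves the law of a non-null coordinate, and affects a null coordinate with probability $t_N\le1/m$. Thus $|C^0_{kA}(\check d)-C^0_{kA}(\tilde d)|\le J$.

*Step 4: choosing a candidate.* Round each $\pi_A$ down to $\Pi$, and approximate each $f_j$ as in (3). Telescoping the product in (1) gives, for every binned rule,

$$e^{-(J+1)\gamma}C^0_{kA}(d)-2(J+1)\le C'_{kA}(d)\le C^0_{kA}(d).$$

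The four steps yield $C'(\check d)\approx C(d^\star)$.

Let $\mathcal B=\{b:R_b(d^\star)\ge4r\}$, and set the components of $\check d$ outside these blocks to zero. The omitted blocks contribute at most $4Kr\le\gamma T^\star$ to the oracle power. Since $R_b(d^\star)\le T_b(d^\star)/(1-\alpha_b)$, the resulting rule is feasible in (4) and has objective at least $\{1-O(\gamma)\}T^\star$.

Let $d^\circ\in\mathcal L$ solve this program. Steps 1 and 4 give $C(d^\circ)\approx C'(d^\circ)$. Together with the constraints in (4), this shows that $d^\circ$ is good. ∎

### 6.2. Proof of Proposition 2

Implement all rules using the same independent uniform variable for each feature. Let $\tilde C_{kA}(d)$ be the realized counts, with corresponding totals $\tilde R_b$, $\tilde T_b$ and $\tilde V_b$.

The function in braces in (5) is a signed sum of at most $2^J$ functions $U_Sd_k$. It is therefore bounded by $\Lambda$ in absolute value. By (6), its second moment is at most $\Lambda^2R_k(d)/m$. The summands of $\tilde C_{kA}(d)$ obey the same bounds.

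Let $X$ be either $\hat C_{kA}(d)$ or $\tilde C_{kA}(d)$, and put $s=\gamma/(2\Lambda^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E\exp\big[s\{|X-\mathbb EX|-\gamma R_k(d)\}\big]\le2\exp\{(s^2\Lambda^2-s\gamma)R_k(d)\}=2e^{-\sigma R_k(d)/2}.$$

Let $\Delta$ be the maximum of $\{|X-\mathbb EX|-\gamma R_k(d)-\gamma r\}_+$ over all these choices of $X$. A union bound and the condition on $r$ give, for $x\ge0$,

$$\mathbb P(\Delta>x)\le2^{J+2}\Xi\,e^{-\sigma r-sx}\le\sigma e^{-sx}.$$

Hence $\mathbb P(\Delta>0)\le\gamma$ and $\mathbb E\Delta\le\gamma$.

By (6) and $r\ge1/\gamma$, the expected, estimated and realized versions of $R_b$, $T_b$ and $V_b$ differ by

$$O\{\gamma R_b(d)+\gamma r+\Delta\}, \tag{8}$$

simultaneously for all $d\in\mathcal L$.

(i) Suppose that $\hat d$ uses block $b$. Then $\hat R_b\ge r$, so (8) implies $R_b(\hat d)=O(\hat R_b+\Delta)$. The differences in (8) are thus $O(\gamma\hat R_b+\Delta)$, which also gives $\hat R_b=O(\tilde R_b+\Delta)$. Step 2 of the algorithm now yields

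$$\tilde V_b\le\{\alpha_b+3\epsilon+O(\gamma)\}\tilde R_b+O(\Delta).$$

This inequality is trivial for an unused block. Taking expectations proves the first assertion. Restricting to $\{\Delta=0\}$ proves the second.

(ii) On $\{\Delta=0\}$, (8) shows that a good rule $d^\circ$ is retained. In every block used by $d^\circ$ or $\hat d$, the true discoveries make up a fraction of the discoveries that is bounded away from zero. Consequently

$$\sum_b\tilde T_b(\hat d)\ge\{1-O(\gamma)\}\sum_b\hat T_b(\hat d)\ge\{1-O(\gamma)\}\sum_b\hat T_b(d^\circ)\ge\{1-O(\gamma)\}\,\mathrm{tETP}(d^\circ).$$

This event has probability at least $1-\gamma$, and realized counts are non-negative. The claim follows. ∎

### 6.3. Proof of Theorem 1

By Propositions 1 and 2, it suffices to verify (6). The adjoint of $U_j$ averages a function over $u_j\in(\lambda,1)$. Let $e_j\le1$ be this average for $f_j$. Then

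$$\mathbb E\hat C_{kA}(d)=m\int d_k\sum_{B\supseteq A}\pi_B\prod_{j\in B\setminus A}e_j\prod_{j\in A}(f_j-e_j).$$

Expanding the sum gives $2^J$ terms of the form

$$\pm\pi_B\prod_{j\in B\setminus D}e_j\prod_{j\in D}f_j,\qquad D\subseteq A\subseteq B.$$

The term with $D=B$ is $g_A$. For every other term, repeated use of (Z) gives $\pi_B\prod_{j\in B\setminus D}e_j\le\gamma\pi_D+J/m$. This proves the first inequality in (6).

For a binned rule, $\int d_kg$ depends on $g$ only through its averages over products of bins. In $\int(U_Sd_k)g$, each average is replaced by the one obtained on moving the coordinates in $S$ to $I_0$. This cannot increase it, because $g$ is non-increasing in every coordinate. ∎

### 6.4. A general lower bound

Let $\nu$ be $m$ times Lebesgue measure. Fix $p\in(1,2)$, $D\ge1$ and a class $A\in\mathcal S_k$ with $k\ge1$. Let $\alpha$ be the level of the block containing $k$.

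For each $m$, take a number $n\ge1$ and an index set divided into $\ell$ groups of size $M$. Assume that $Y=n\ell=o(m)$. A *selection* $G$ contains one index from each group.

**Proposition 3.** *Suppose that non-negative functions $\phi_a,\phi_G$ of $u_A$ and sets $W_a$ satisfy the following conditions.*

*(L1) $\phi_G\le D\max_{a\in G}\phi_a$ and $\nu(\phi_G\ge1/\alpha)\ge Y$ for every $G$.*

*(L2) $\nu(\phi_a>t)\le Dnt^{-p}$ for all $a$ and all $t>0$.*

*(L3) $\max_a\nu(\{\phi_a>t\}\setminus W_a)=o(n)$ for each fixed $t>0$.*

*(L4) No point lies in more than $w$ of the sets $W_a$, where $we^{sn}/M\to0$ for each fixed $s>0$.*

*Consider the two-class models with $\pi_\emptyset=(1+\int\phi_G)^{-1}$ and $g_A=\pi_\emptyset\phi_G$. They satisfy $\pi_A=O\{(Y/m)^{1/p}\}$ and, for large $m$, $T^\star\ge Y$. If $\alpha'<1$ and a procedure satisfies $V_b\le\alpha'(R_b+1)$ for all $b$ in all these models, then $\min_G\mathrm{tETP}=o(Y)$.*

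*Proof.* Conditions (L1) and (L2) give, uniformly in $G$ and $t>0$,

$$\nu(\phi_G>t)=O(Yt^{-p}),\qquad\int_{\{\phi_G>t\}}\phi_G\,d\nu=O(Yt^{1-p}). \tag{9}$$

Integrating $\min\{1,O(Yt^{-p}/m)\}$ over $t$ bounds $\pi_A$. The rule that assigns label $k$ on $\{\phi_G\ge1/\alpha\}$ is feasible in (2). Its power is at least $\pi_\emptyset Y/\alpha$, which eventually exceeds $Y$.

*The selected region is small.* Let $i$ be uniform on $\{1,\dots,m\}$, and let $\mathcal D$ consist of $i$ and the $p$-values of the other features. Let $x(u)$ be the probability that $\delta_i\ne0$ given $\mathcal D$ and $P_i=u$. This function is determined by the procedure and $\mathcal D$, and does not otherwise depend on $G$. In model $G$,

$$\sum_bV_b\ge\pi_\emptyset\,\mathbb E_G\int x\,d\nu,\qquad\mathrm{tETP}\le\pi_\emptyset\,\mathbb E_G\int x\phi_G\,d\nu.$$

The error assumption gives $(1-\alpha')\sum_bV_b\le\mathrm{tETP}+K$. By (9), $\int x\phi_G\,d\nu\le t\int x\,d\nu+O(Yt^{1-p})$. Taking $t=(1-\alpha')/2$ shows that

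$$\mathbb E_G\int x\,d\nu=O(Y). \tag{10}$$

*The data carry little information.* Since $\log(1+v)\ge v/(1+v)$, the Kullback–Leibler divergence of $g$ from the uniform density satisfies

$$m\,\mathrm{KL}(g\,\|\,1)\le\int\{(1+\phi_G)\log(1+\phi_G)-\phi_G\}\,d\nu=\int_0^\infty\log(1+t)\,\nu(\phi_G>t)\,dt=O(Y).$$

The last step uses (9) and $1<p<2$.

Now draw $G$ uniformly. Let $\mathbb P$ be the joint law of $(G,\mathcal D)$, and let $\mathbb P_0$ be the law under which all $p$-values are uniform and independent of $G$. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)=O(Y)$.

*The selected region misses the signals.* Fix $\tau>0$ and put

$$Z_a=\int_{W_a\cap\{\phi_a>\tau/D\}}x\,d\nu,\qquad Z=\sum_{a\in G}Z_a.$$

By (L2), $Z_a\le D_\tau n$ for a constant $D_\tau$. By (L4), the sum of $Z_a$ over all indices is at most $w\int x\,d\nu$.

Under $\mathbb P_0$, the members of $G$ are independent and uniform in their groups, given $\mathcal D$. Using $e^v\le1+ve^v$, for each fixed $s>0$ and all large $m$,

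$$\mathbb E_0(e^{sZ}\mid\mathcal D)\le\exp\Big(\frac{s\,e^{sD_\tau n}\,w}{M}\int x\,d\nu\Big)\le\exp\Big(\int x\,d\nu\Big).$$

Apply the Donsker–Varadhan inequality $\mathbb EF\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^F$ to $F=sZ-\int x\,d\nu$. With (10), this gives $s\,\mathbb EZ=O(Y)$, with a constant independent of $s$. Hence $\mathbb EZ=o(Y)$.

Finally, fix $\tau'>\tau$ and split according to the value of $\phi_G$. By (L1), (L3) and (9),

$$\int x\phi_G\,d\nu\le\tau\int x\,d\nu+\tau'\{Z+o(Y)\}+O\{Y(\tau')^{1-p}\}.$$

Take expectations and divide by $Y$. Letting $m\to\infty$, and then $\tau\to0$ and $\tau'\to\infty$, shows that the average power over $G$ is $o(Y)$. ∎

### 6.5. Proof of Theorem 2

Statement (i) of Definition 1 follows from Theorem 1 by letting $\epsilon$ tend to zero slowly enough.

For statement (ii), relabel the sequences so that $A=\{1,\dots,J'\}$ is a class of interest with $J'\ge2$. Put $p=1+1/(100J)$. It suffices to verify (L1)–(L4) with $Y\ge y_m$, and (Z) with $\eta=0$. The alternatives of sequences outside $A$ can be chosen arbitrarily in the family.

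*Normal shifts.* Take $\ell=1$ and $n=y_m$. Write $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$. Define $z_0$ and $\mu$ by

$$m\bar\Phi(z_0)=n,\qquad p\mu=\varphi(z_0)/\bar\Phi(z_0),$$

so that $p\mu\sim z_0\sim\sqrt{2\log m}$.

On a great circle through $(1,\dots,1)/\sqrt{J'}$, take the unit vectors $v_a$ at angles $az_0^{-1/4}$ from that point, for $1\le a\le M=\lfloor z_0^{1/4}/(2\sqrt J)\rfloor$. All their coordinates are at least $1/(2\sqrt J)$. With $z$ the vector of $z$-scores in $A$, put

$$\phi_{\{a\}}=\phi_a=\alpha^{-1}\exp\{\mu(\langle v_a,z\rangle-z_0)\}.$$

This is a multiple of a product of normal shift densities, and $\nu(\phi_a\ge1/\alpha)=n$. Thus (L1) holds.

Log-concavity gives $\bar\Phi(z_0+v)\le\bar\Phi(z_0)e^{-p\mu v}$ for every real $v$. Hence $\nu(\phi_a>t)\le n(\alpha t)^{-p}$, which is (L2).

Let $W_a=\{\|z-z_0v_a\|\le\sqrt{z_0}\}$. For large $m$, a point of $\{\phi_a>t\}\setminus W_a$ either has $\langle v_a,z\rangle>z_0+1$ or has a component orthogonal to $v_a$ of length exceeding $\sqrt{z_0}-1$. Points of the first kind have $\nu$-measure at most $ne^{-p\mu}$. Those of the second kind have measure $o(n)$, by (L2) and the independence of orthogonal normal components. This proves (L3).

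The sets $W_a$ are eventually disjoint. Since $\log M\asymp\log\log m$ and $n=o(\log\log m)$, (L4) holds.

*A common construction for the other two families.* Take $n=1$ and $\ell=\lceil y_m\rceil$. Suppose that there are $L\asymp\rho_m$ functions $h_a$, a function $\chi$, disjoint sets $E_a\subset(0,1)$ and a constant $c_0>0$ with these properties.

- (a) Each function is a positive multiple of a density in the family, and $\int h_a^p=1$.
- (b) For every index set $G$, $\sum_{a\in G}h_a\le4\max_{a\in G}h_a$.
- (c) $\int_{E_a}h_a^p\ge c_0$, and $h_a^p\le m^{1/(2J)}$ on $E_a$.
- (d) $\chi(u)\le u^{-1/p}$ for all $u$, and $\chi(u)\ge c_0u^{-1/p}$ for $u\le m^{-1/2}$.

Form $\ell$ groups of $M=\lfloor L/\ell\rfloor$ indices, so that $M\to\infty$. Fix any index $a_0$, and define $\beta$ by $m(c_0\alpha\beta)^pc_0^{J'-1}=1$. Set

$$H_a=h_a(u_1)\prod_{j=3}^{J'}h_{a_0}(u_j),\qquad\phi_a=\beta H_a\,\chi(u_2),\qquad\phi_G=\sum_{a\in G}\phi_a.$$

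Both families are closed under mixing, so $\phi_G$ has the product form required by (1). Integrating first over $u_2$ gives, for every measurable $E$,

$$\nu(\phi_a>t,\ u_1\in E)\le m\beta^pt^{-p}\int_Eh_a^p. \tag{11}$$

Since $m\beta^p$ is constant, (L2) follows.

Suppose that $u_1\in E_a$ and $u_j\in E_{a_0}$ for $3\le j\le J'$. By (c), $(c_0\alpha\beta H_a)^p\le m^{-1/2}$ for large $m$. By (d), $\phi_a\ge1/\alpha$ whenever $u_2\le(c_0\alpha\beta H_a)^p$. Therefore

$$\nu(\phi_a\ge1/\alpha,\ u_1\in E_a)\ge m(c_0\alpha\beta)^pc_0^{J'-1}=1.$$

Disjointness of the $E_a$ and property (b) now give (L1). It remains to supply the functions and the sets $W_a$. Put $\omega=\lceil\sqrt M\rceil$.

*Monotone densities.* For $1\le a\le L=\lfloor(\log_2m)/(2J)\rfloor$, take

$$h_a(u)=2^{a/p}I(u\le2^{-a}),\qquad E_a=(2^{-a-1},2^{-a}],\qquad\chi(u)=u^{-1/p}I(u\le1/2).$$

Properties (a)–(d) hold with $c_0=1/2$, property (b) by summing a geometric series.

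Let $W_a=\{2^{-a-\omega}<u_1\le2^{-a}\}$. The mass of $h_a^p$ outside this interval is $2^{-\omega}$, so (11) gives (L3). At most $\omega=o(M)$ of these sets overlap, which gives (L4). All the functions vanish above $1/2$, so (Z) holds.

*Normal mixtures.* Let $L=\lfloor\sqrt{\log m/(25J)}\rfloor$. For integers $a>L$, define

$$h_a(u)=\exp(az-pa^2/2)=\exp\{z^2/(2p)-p(a-z/p)^2/2\},\qquad E_a=\{|z-pa|<1/2\}.$$

Use the indices $L<a\le2L$. The identity $h_a^p\,\varphi(z)=\varphi(z-pa)$ proves (a) and the first part of (c). On $E_a$, $h_a^p\le e^{z^2/2}\le e^{25L^2/2}\le m^{1/(2J)}$. Property (b) follows from the second expression for $h_a$ and the bound $2\sum_{i\ge0}e^{-i^2/2}<4$.

For (d), consider

$$\chi_0=\sum_{a>L}a^{1/p}h_a.$$

It is integrable because $\int h_a=e^{-(p-1)a^2/2}$. For $z\ge1$, the inequality $a^{1/p}\le z^{1/p}(1+|a-z/p|)$ gives $\chi_0=O(z^{1/p}e^{z^2/(2p)})$. For $z\ge2(L+1)$, the term $a=\lceil z/p\rceil$ gives a lower bound of the same order, and this range eventually includes all $u\le m^{-1/2}$. For $z<1$, $\chi_0$ is bounded by monotonicity. All these constants are independent of $L$. Since $u^{-1}\asymp ze^{z^2/2}$ for $z\ge1$, a constant multiple of $\chi_0$ satisfies (d).

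Take $W_a=\{|z_1-pa|\le\omega\}$. The mass of $h_a^p$ outside it is $2\bar\Phi(\omega)$, and at most $2\omega+1$ of these sets overlap. Thus (L3) and (L4) hold.

*Condition (Z) for the normal families.* In both constructions all means eventually exceed $\sqrt{\log m/(25J)}$. Hence $f_j(u)\le m^{-1/(50J)}$ for $j\in A$ and $u>1/2$. Proposition 3 gives $m\pi_A=O(m^{1/(100J)}\log m)$. Therefore $\pi_Af_j(u)\le1/m$ for large $m$. Since $A$ is the only non-empty class with positive probability, (Z) follows. ∎

### 6.6. Proof of Theorem 3

*Upper bound.* In model (7), the adjoint of $U_j$ fixes $g_B$ if $j\notin B$ and annihilates it otherwise. Thus (5) is unbiased and (6) holds for every rule. The proof of Proposition 2 does not use the product form (1), so it remains only to construct a library.

Use the grid $t_n=e^{-n\gamma}$, stopped at the first $t_N\le1/m$. Let $\mathcal L$ consist of the indicators of all lower sets that are unions of grid cells. A lower set is one that is closed under decreasing any coordinate.

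The function $g-\pi_\emptyset$ is non-increasing. By the Neyman–Pearson lemma, the oracle may be taken to be the indicator of a lower set $\Gamma$, with ties broken by $u_1$. Let $\Gamma'$ be the union of the cells meeting $\Gamma$.

If $u\in\Gamma'$ has all coordinates above $t_N$, then $e^{-\gamma}u\in\Gamma$. Hence $\Gamma'$ has at least $T^\star$ expected true discoveries and at most $e^{J\gamma}V_1(d^\star)+J$ expected false ones. It is therefore good whenever $T^\star\ge2r$.

For $J\ge2$, a lower set of cells is determined by its $(N+1)^{J-2}$ two-dimensional slices. Each slice is described by a lattice path, so

$$\log|\mathcal L|\le(N+1)^{J-1}\log4.$$

For $J=1$, the non-zero rules are the intervals $(0,t_n]$. Their expected counts satisfy $R_1\ge mt_n$, because $g$ is a non-increasing density. Consequently

$$\Xi\le1+\sum_{l\ge0}\exp\{-\sigma e^{(l-1)\gamma}/2\},$$

which is finite and does not depend on $m$.

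In both cases Proposition 2 applies with $r$ equal to $(\log m)^{J-1}$ times a constant depending on $\epsilon$ and $\lambda$. Letting $\epsilon\to0$ slowly proves statement (i) of Definition 1.

*Lower bound.* Let $J\ge2$, $A=\{1,\dots,J\}$, $n=1$, $\ell=\lceil y_m\rceil$ and $p=3/2$. Use as indices the vectors $a$ of positive integers with $\sum_ja_j=\lfloor\log_2m\rfloor-J$. Their number is of order $(\log m)^{J-1}$, so they supply $\ell$ groups of a size $M\to\infty$. Put

$$\phi_a=\alpha^{-1}\prod_jI(u_j\le2^{-a_j}),\qquad\phi_G=\max_{a\in G}\phi_a.$$

These define models of the form (7).

Each supporting box has $\nu$-measure between $2^J$ and $2^{J+1}$, which gives (L2). The smaller boxes $\prod_j(2^{-a_j-1},2^{-a_j}]$ are disjoint and have measure at least one, which gives (L1).

Finally, take $W_a=\prod_j(2^{-a_j-\omega},2^{-a_j}]$ with $\omega=\lceil M^{1/(2J)}\rceil$. This omits at most a fraction $J2^{-\omega}$ of the supporting box, and at most $\omega^J=o(M)$ such sets overlap. Thus (L3) and (L4) hold, and Proposition 3 completes the proof. ∎

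## References

Abraham, K., I. Castillo, and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics 52*. arXiv:2109.13601.

Blackwell, D. (1953). Equivalent comparisons of experiments. *The Annals of Mathematical Statistics 24*, 265–272.

Bogdan, M., A. Chakrabarti, F. Frommlet, and J. K. Ghosh (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *The Annals of Statistics 39*, 1551–1579.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal 17*, 393–398.

Chi, Z. (2008). False discovery rate control with multivariate p-values. *Electronic Journal of Statistics 2*, 368–411.

Du, L. and C. Zhang (2014). Single-index modulated multiple testing. *The Annals of Statistics 42*, 1262–1311.

Foster, D. P. and R. A. Stine (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society, Series B 70*, 429–444.

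Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. *The Annals of Statistics 32*, 1035–1061.

Heller, R. and D. Yekutieli (2014). Replicability analysis for genome-wide association studies. *The Annals of Applied Statistics 8*, 481–498.

Lei, H., Y. Li, and H. Cao (2026). A robust and powerful method for assessing replicability of high dimensional data. arXiv:2310.09701.

Liu, Y. and X. Lin (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Marandon, A., L. Lei, D. Mary, and E. Roquain (2024). Adaptive novelty detection with false discovery rate guarantee. *The Annals of Statistics 52*, 157–183.

Neuvial, P. and E. Roquain (2012). On false discovery rate thresholding for classification under sparsity. *The Annals of Statistics 40*, 2572–2600.

Reeves, G. and M. Gastpar (2013). Approximate sparsity pattern recovery: information-theoretic lower bounds. *IEEE Transactions on Information Theory 59*, 3451–3465.

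Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *The Annals of Statistics 50*, 1095–1123.

Scott, C. and R. Nowak (2005). A Neyman–Pearson approach to statistical learning. *IEEE Transactions on Information Theory 51*, 3806–3819.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *The Annals of Statistics 24*, 2477–2498.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B 64*, 479–498.

Sun, W. and T. T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association 102*, 901–912.

Xiang, D., S. D. Zhao, and T. T. Cai (2019). Signal classification for the integrative analysis of multiple sequences of large-scale multiple tests. *Journal of the Royal Statistical Society, Series B 81*, 707–734.

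Zhao, S. D. and Y. T. Nguyen (2020). Nonparametric false discovery rate control for identifying simultaneous signals. *Electronic Journal of Statistics 14*. arXiv:1512.04499.

## A. Two approximation lemmas

### A.1. Geometric binning

**Lemma 1.** *Let $f\ge0$ be integrable, non-increasing and zero above $\lambda$. Let $\bar f$ equal its average on each interval $(t_n,t_{n-1}]$, $n\ge1$, of the grid in Section 3.1, and zero above $\lambda$. If $\Psi:[0,\infty)\to[0,\infty)$ is convex with finitely many linear pieces, then*

$$\int_0^1\Psi(\bar f)\ge(1-\gamma)\int_0^1\Psi(f).$$

*Proof.* Put $h=\gamma(1-\lambda)$ and extend $f$ by zero. Monotonicity gives

$$f(e^hu)\le\bar f(u)\le f(e^{-h}u).$$

Splitting at a minimizer, write $\Psi=\Psi_1+\Psi_2$, where both parts are non-negative, $\Psi_1$ is non-decreasing and $\Psi_2$ is non-increasing. Changes of variable give

$$\int_0^1\Psi_1(\bar f)\ge e^{-h}\int_0^1\Psi_1(f),\qquad\int_0^1\Psi_2(\bar f)\ge\int_0^{e^{-h}}\Psi_2(f)\ge\int_0^1\Psi_2(f)-h\Psi_2(0).$$

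Finally, $e^{-h}\ge1-\gamma$ and $\int_0^1\Psi_2(f)\ge(1-\lambda)\Psi_2(0)$. ∎

### A.2. Finite sets of alternatives

**Lemma 2.** *For each of the three families, there is a set $\mathcal Q$ satisfying (3) with $\log|\mathcal Q|\le\kappa_\lambda\rho_m/\gamma$.*

*Proof.* Note that $t_N\ge1/(3m)$ and $N\le1+\log m/\{\gamma(1-\lambda)\}$.

*Monotone densities.* The averages $q_n/|I_n|$ are non-decreasing in $n$ and at most $3m$. Round them down to $\{0\}\cup\{e^{l\gamma}/m:l\ge0\}$. This gives (3). There are at most $N'=2+\gamma^{-1}\log(3m^2)$ possible values, and hence at most $2^{N+1+N'}$ monotone sequences.

*Reduction for the normal families.* Round $q_{N+1}$ down to $\Pi$. The bins $I_1,\dots,I_N$ correspond to $z$-scores in $[-\zeta,\zeta]$, where

$$\zeta=\sqrt{2\log(3m)}+\Phi^{-1}(\lambda).$$

Put $F(z)=\max\{\log f(1-\Phi(z)),-\log m\}$. Suppose that $|F-\tilde F|\le\gamma/2$ on $[-\zeta,\zeta]$, and define

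$$\tilde f=e^{\tilde F-\gamma/2}\,I(\tilde F-\gamma/2>-\log m).$$

Then $e^{-\gamma}f-1/m\le\tilde f\le f$ on these bins. The bin masses of $\tilde f$, together with the rounded $q_{N+1}$, satisfy (3). It therefore suffices to cover the functions $F$ to accuracy $\gamma/2$ in the supremum norm.

*Normal mixtures.* The function $F$ is convex and non-decreasing, with $-\zeta^2/2\le F(z)\le z^2/2$. Its slope on $[-\zeta,\zeta]$ is at most $\{F(2\zeta)-F(\zeta)\}/\zeta\le3\zeta$.

By the theorem of Bronshtein (1976), the convex $1$-Lipschitz functions on $[0,1]$ that are bounded in absolute value by one have a supremum-norm $v$-net of logarithmic size $O(v^{-1/2})$, for $0<v\le1$. Rescaling gives a net for $F$ of logarithmic size

$$O(\zeta/\sqrt\gamma)\le\kappa_\lambda\sqrt{\log m/\gamma}.$$

*Normal shifts.* If $\mu\ge3\zeta$, then $F\equiv-\log m$ on $[-\zeta,\zeta]$. For $0\le\mu\le3\zeta$, $F$ is $4\zeta$-Lipschitz in $\mu$. A net of size $O(\zeta^2/\gamma)$ therefore suffices.

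In both normal cases, the additional factor $|\Pi|$ preserves the asserted bound. ∎
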